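# Linear ICA from Few Sensors at a Time: The Exact Threshold

Claude

*Autonomous unpublished manuscript*

One proposal for carrying geometric independent component analysis (ICA) to high dimensions is to treat two sensors at a time and assemble the mixing matrix from the planar solutions. We ask how many sensors must be observed jointly for any scheme of this kind to be possible, and we answer the question exactly. For $m$ nongaussian sources, $n$ sensors, and $2\le k<n$, the $k$-sensor marginals determine every mixing matrix of rank $n$ if and only if $m-n+k+1$ is less than $2^{k-1}$ for odd $k$, and less than $3\cdot2^{k-2}$ for even $k$. No moment or genericity condition is needed. In particular, four sensors at a time suffice in every dimension as long as the sources outnumber the sensors by at most six, whereas three do not suffice even for square mixtures. We then show that triples can fail only for very special square matrices. Finally, we prove that pairs determine every square matrix with a dominant diagonal if the sources have all moments, but fail arbitrarily close to the unit matrix for Cauchy sources.

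## 1 Introduction

Linear ICA explains a vector of sensor signals as a mixture of independent source signals. If the sources are nongaussian, the joint distribution of all sensors determines the mixing matrix up to order and scale of its columns, even with more sources than sensors (Kagan, Linnik, & Rao, 1973; Comon, 1994; Eriksson & Koivunen, 2004). Wang and Seigal (2024) treat the overcomplete case with one gaussian source, and Forré (2026) gives a recent account of the theory.

Geometric algorithms (Puntonet & Prieto, 1995) read the columns off the scatter plot. Theis, Jung, Puntonet, and Lang (2003) developed their theory in the plane and found them unreliable already in four dimensions. They describe a remedy due to Bauer, Puntonet, Rodriguez-Alvarez, and Lang (2000), which uses only the projections onto the coordinate planes. They report that it needs a mixing matrix near the unit matrix, and they suggest that an overcomplete planar algorithm might help. This raises a question that is independent of the algorithm: do low-dimensional coordinate projections contain the mixing matrix at all?

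The closest earlier results concern cumulants. A fourth-order cumulant involves at most four sensors. So four sensors at a time suffice for square mixtures of sources with finite nonzero kurtoses (Cardoso & Souloumiac, 1993), and also for overcomplete mixtures that satisfy additional rank conditions (De Lathauwer, Castaing, & Cardoso, 2007). This argument cannot cover all matrices once $m=n+1$: three sources in a plane contribute six parameters to only five fourth-order cumulants. Incomplete cumulant tensors are used by Van Eeghem, Debals, Vervliet, and De Lathauwer (2018), and overlapping sets of variables in causal models by Huang, Zhang, Gong, and Glymour (2020). To our knowledge, the number of sensors needed for arbitrary sources and matrices has not been determined before. Theorem 3 gives it for all $n$ and $m$.

## 2 Basics

An *$(n,m)$-model* is a pair $(A,S)$. Here $A$ is a real $n\times m$ matrix of rank $n$ with nonzero, pairwise nonparallel columns, and $S$ is a vector of $m$ independent nongaussian sources. Constants count as gaussian. The sensor signal is $X=AS$. Two matrices are *equivalent* if they agree up to permutation and nonzero scaling of the columns. For a set $I$ of coordinates, $x_I$ denotes the corresponding subvector of $x$.

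**Definition 1.** *Two $(n,m)$-models $(A,S)$ and $(B,S')$ are $k$-indistinguishable if $(AS)_I$ and $(BS')_I$ have the same distribution whenever $|I|\le k$.*

We use two classical facts (Kagan et al., 1973, chap. 1).

**(F1)** If $\log|E e^{itZ}|$ is a polynomial near $t=0$, then $Z$ is gaussian. A sum of independent variables is gaussian only if every summand is.

These are the theorems of Marcinkiewicz and Cramér. They imply that a nongaussian $Z$ with all moments has infinitely many nonzero cumulants of even order. Otherwise the moment series of the symmetrization of $Z$ would converge to the exponential of a polynomial.

**(F2)** Let $v_1,\dots,v_l$ be nonzero and pairwise nonparallel, and let $h_1,\dots,h_l$ be continuous. If $\sum_j h_j(v_j^\top\xi)=0$ for all small $\xi$, then every $h_j$ is a polynomial near $0$.

Indeed, differences in directions orthogonal to the other vectors remove all terms but one.

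For $k\ge2$, put

$$e_k:=\begin{cases}2^{k-1}-k-1,&k\text{ odd},\\ 3\cdot2^{k-2}-k-1,&k\text{ even}.\end{cases}$$

This sequence is nondecreasing and begins with $0,0,7,10,41,56,183$.

## 3 Null Systems

We first replace the unknown source distributions by finitely many complex numbers.

Let $\Gamma$ be a finitely generated multiplicative subgroup of $\mathbb R\setminus\{0\}$ containing $-1$, so that $\Gamma\cong\{\pm1\}\times\mathbb Z^r$. Put $G:=\Gamma\cup\{0\}$. A *character* is a homomorphism $\theta\colon\Gamma\to\mathbb C\setminus\{0\}$, always extended by $\theta(0):=0$. It is *even* if $\theta(-1)=1$ and *odd* otherwise. The characters $\mathrm{id}$ and $\mathrm{sgn}$ are odd.

An odd character is given by its values on $r$ positive generators. The odd characters thus form a set $\Theta\cong(\mathbb C\setminus\{0\})^r$, on which each map $\theta\mapsto\theta(c)$ is a Laurent polynomial. We will use that finitely many nonzero Laurent polynomials are simultaneously nonzero somewhere on $\Theta$.

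A function $f\colon G^n\to\mathbb C$ has *degree* $\theta$ if $f(cx)=\theta(c)f(x)$ for all $c\in G$. In particular, $f(0)=0$. It is *$k$-local* if it depends on at most $k$ coordinates.

**Definition 2 (Null System).** *Let $P\subset G^n$ be a nonempty finite set of nonzero, pairwise nonparallel vectors with weights $\gamma_a\in\mathbb C\setminus\{0\}$, and let $\chi$ be an even character. These data form a $k$-null system if*

$$\langle f\rangle:=\sum_{a\in P}\gamma_a f(a)=0$$

*for every $k$-local function $f$ of degree $\chi$.*

No system is $n$-null, as a function of degree $\chi$ supported on a single orbit $\Gamma a$ shows.

**Lemma 1.** *Let $(A,S)$ and $(B,S')$ be $k$-indistinguishable, with $A$ and $B$ not equivalent. Then, after rescaling the columns of $B$, there is a $k$-null system consisting of columns of $A$ and $B$.*

**Proof.** Rescale $B$ and $S'$ so that parallel columns of $A$ and $B$ are equal. Let $\Gamma$ be generated by $-1$ and the nonzero entries of both matrices.

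Let $V$ be the complex vector space of germs at $0$ of continuous even functions, modulo polynomials. The group $\Gamma$ acts on $V$ by $(T_cg)(t):=g(ct)$. Each source $Z$ defines the germ $\log|Ee^{itZ}|$, which is nonzero in $V$ by F1.

For a column $a$ of either matrix, let $g_a$ be the germ of its source in the first model minus the germ of its source in the second. A missing source contributes zero. Some column belongs to only one matrix, so some $g_a$ is nonzero in $V$.

Let $|I|\le k$. Equality of the marginals gives $\sum_a g_a(a_I^\top\xi)=0$ for small $\xi\in\mathbb R^I$. Group the nonzero vectors $a_I$ into classes of parallel ones. In a class $C$, choose one member $v$ and write $a_I=c_av$ with $c_a\in\Gamma$. By F2,

$$\sum_{a\in C}T_{c_a}g_a=0\quad\text{in }V.\tag{3.1}$$

Let $M\subset V$ be the module over the group algebra $\mathbb C[\Gamma]$ generated by the $g_a$. It is nonzero and finitely generated, so it has a simple quotient $\mathbb C[\Gamma]/\mathfrak m$. By Hilbert's Nullstellensatz, this quotient is $\mathbb C$. We obtain a nonzero linear map $L\colon M\to\mathbb C$ and a character $\chi$ with

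$$L(T_cg)=\chi(c)L(g).$$

Since $T_{-1}$ is the identity, $\chi$ is even.

Put $\gamma_a:=L(g_a)$ and $P:=\{a\mid\gamma_a\ne0\}$. The set $P$ is nonempty because the $g_a$ generate $M$. If $f$ has degree $\chi$ and depends only on $x_I$, then the class $C$ contributes $f(v)\sum_{a\in C}\chi(c_a)\gamma_a$ to $\langle f\rangle$. This vanishes by equation 3.1. Columns with $a_I=0$ contribute $f(0)=0$. ∎

## 4 The Size of a Null System

We now show that a null system has many more vectors than dimensions. The method adapts Sylvester's catalecticant bound for sums of powers and the usual counting of divisors of a leading monomial, with characters in the place of exponents.

A *monomial on* a nonempty set $J$ of coordinates is a function $\prod_{i\in J}\zeta_i(x_i)$, where the $\zeta_i$ are characters. Its degree is $\prod_{i\in J}\zeta_i$.

**Lemma 2.** *If a system is $k$-null but not $(k+1)$-null, then there is a monomial $\mu$ of degree $\chi$ on a set of $k+1$ coordinates with $\langle\mu\rangle\ne0$.*

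**Proof.** There is a set $K$ of $k+1$ coordinates such that $\langle f\rangle\neq0$ for some function $f$ of $x_K$ of degree $\chi$. Collecting parallel vectors $a_K$ and dropping vanishing terms, we can write

$$\langle f\rangle=\sum_{v\in P_K}c_vf(v)$$

for all such functions. Here $P_K\subset G^K$ is a nonempty set of nonzero, pairwise nonparallel vectors, and all $c_v\ne0$.

Let $J$ be maximal among the supports of these vectors, and fix $i\in J$. For arbitrary characters $\zeta_j$, $j\in J\setminus\{i\}$, choose $\zeta_i$ so that the resulting monomial $\mu$ on $J$ has degree $\chi$. By maximality of $J$,

$$\langle\mu\rangle=\sum_{\operatorname{supp}v=J}c_v\,\chi(v_i)\prod_{j\in J\setminus\{i\}}\zeta_j(v_j/v_i).$$

The vectors $(v_j/v_i)_j$ in this sum are distinct. So the products are distinct homomorphisms in the variable $(\zeta_j)_j$, and hence linearly independent by Dedekind's lemma. Therefore $\langle\mu\rangle\ne0$ for some choice of the $\zeta_j$. As the system is $k$-null, $J=K$. ∎

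Write $|\delta|$ for the sum of the entries of an integer vector $\delta$. For $\beta\in\{1,2\}^{k+1}$, let $\Delta(\beta)$ be the set of integer vectors $\delta$ such that $0\le\delta_i\le\beta_i$ for all $i$, $|\delta|$ is odd, and each of $\delta$ and $\beta-\delta$ has at least two zero entries.

**Lemma 3.** *If $k\ge4$ and $|\beta|$ is even, then $\Delta(\beta)$ has at least $2e_k$ elements.*

**Proof.** Let $O:=\{i\mid\beta_i=1\}$, $n_1:=|O|$, and $n_2:=k+1-n_1$. Then $n_1$ is even. We count two kinds of elements, describing each by $J:=\{j\mid\delta_j=\beta_j\}$.

In the first kind, every $\delta_j$ is $0$ or $\beta_j$. The conditions are that $|J\cap O|$ is odd and $2\le|J|\le k-1$. If $n_1>0$, then $2^k$ sets have the right parity. We must discard $n_1$ singletons and their complements, which leaves $2^k-2n_1$.

In the second kind, $\delta_i=1$ for one fixed $i\notin O$, and every other $\delta_j$ is $0$ or $\beta_j$. Now $J$ is a subset of the other $k$ coordinates, $|J\cap O|$ is even, and $2\le|J|\le k-2$. Among the sets of the right parity, we must discard the empty set, $n_2-1$ singletons, and their complements. This leaves $2^{k-1}-2n_2$ sets if $n_1>0$, and $2^k-2n_2$ sets if $n_1=0$.

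There are three cases.

- If $n_2=0$, then $k$ is odd, and the first kind gives $2^k-2(k+1)=2e_k$ elements.
- If $n_1,n_2>0$, the two kinds together give at least $3\cdot2^{k-1}-2(k+1)\ge2e_k$.
- If $n_1=0$, the $k+1$ choices of $i$ give $(k+1)(2^k-2k)-2(k+1)$ elements. This is at least $2e_k$ because $2^k-2k\ge2^{k-1}$. ∎

**Theorem 1.** *Let $k\ge4$. A $k$-null system whose vectors span a space of dimension $d$ satisfies $|P|\ge2d+2e_k$.*

**Proof.** The system is not $n$-null, and $e_k$ is nondecreasing. After increasing $k$, we may therefore assume that it is not $(k+1)$-null. Number the coordinates from lemma 2 as $1,\dots,k+1$.

*Step 1: A leading monomial.* For a nonzero vector $\tau$ of $k+1$ nonnegative integers, say that a monomial *has type* $\tau$ if it is of the form $\prod_{\tau_i>0}\zeta_i(x_i)$ with $\zeta_i(-1)=(-1)^{\tau_i}$. A product of monomials of types $\tau$ and $\tau'$ has type $\tau+\tau'$.

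By lemma 2, there is a monomial $\mu$ of degree $\chi$ with $\langle\mu\rangle\ne0$ that has a type $\beta\in\{1,2\}^{k+1}$. Choose it with $\beta$ least in the lexicographic order $\prec$. Since $\chi$ is even, $|\beta|$ is even. We claim that

$$\langle\nu\rangle=0\quad\text{for every monomial }\nu\text{ of degree }\chi\text{ and type }\tau\prec\beta.\tag{4.1}$$

If $\tau$ has a zero entry, then $\nu$ is $k$-local. Otherwise, lower the entries of $\tau$ in steps of two until they lie in $\{1,2\}$. The result is still a type of $\nu$ and still precedes $\beta$, so the claim follows from the choice of $\beta$.

*Step 2: A triangular matrix.* For $\delta\in\Delta:=\Delta(\beta)$, factor $\mu$ into monomials of types $\delta$ and $\beta-\delta$. At a coordinate with $\beta_i=2$ and $\delta_i=1$, use $\zeta_i=\mathrm{sgn}\cdot(\mathrm{sgn}\,\zeta_i)$. Since $|\delta|$ and $|\beta-\delta|$ are odd, both factors are nonempty products, and their degrees $\theta_\delta$ and $\chi/\theta_\delta$ are odd.

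Given $\theta\in\Theta$, multiply one fixed character of the first factor by the even character $\theta/\theta_\delta$, and one fixed character of the second by $\theta_\delta/\theta$. This yields $(k-1)$-local monomials

$$u_\delta\ \text{ of type }\delta\text{ and degree }\theta,\qquad v_\delta\ \text{ of type }\beta-\delta\text{ and degree }\chi/\theta.$$

If $\delta\prec\delta'$, then $u_\delta v_{\delta'}$ has type $\beta+\delta-\delta'\prec\beta$. By equation 4.1, the matrix

$$H:=\big(\langle u_\delta v_{\delta'}\rangle\big)_{\delta,\delta'\in\Delta}$$

is triangular. Its diagonal entry at $\delta$ is a Laurent polynomial in $\theta$ that equals $\langle\mu\rangle\ne0$ at $\theta=\theta_\delta$.

*Step 3: Counting dimensions.* Among all $n$ coordinates, choose a set $I$ of $d$ that are linearly independent as functions on $P$. The functions $\theta(x_i)$, $i\in I$, are linearly independent on $P$ for $\theta=\mathrm{id}$. The functions $(\chi/\theta)(x_i)$, $i\in I$, are so for $\theta=\chi/\mathrm{id}$. The relevant minors are thus nonzero Laurent polynomials. Fix one $\theta\in\Theta$ for which both families are independent and $H$ is invertible.

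Let $W,W'\subset\mathbb C^P$ be the spans of these two families, and let $U'$ be the span of the $v_\delta$. Consider the nondegenerate bilinear form $(f,g)\mapsto\langle fg\rangle$ on $\mathbb C^P$. A $1$-local function times a $(k-1)$-local function is $k$-local. Hence every $u_\delta$ is orthogonal to $W'$, and $W$ is orthogonal to $U'+W'$.

Since $H$ is invertible, $\dim U'=|\Delta|$, and no nonzero element of $U'$ is orthogonal to all $u_\delta$. In particular, $U'\cap W'=0$. Nondegeneracy now gives

$$|P|\ge\dim W+\dim(U'+W')=2d+|\Delta|,$$

and lemma 3 completes the proof. ∎

## 5 The Threshold

The matching examples come from parity, like the smallest null designs (Frankl & Pach, 1983). Their total numbers of columns, $2^k$ and $3\cdot2^{k-1}$, are the Waring ranks of $x_1\cdots x_{k+1}$ and $x_1\cdots x_kx_{k+1}^2$ (Carlini, Catalisano, & Geramita, 2012).

**Theorem 2.** *Let $2\le k<n$ and $m-n\ge e_k$. There are two $(n,m)$-models with inequivalent matrices whose marginals agree on every set of sensors that omits one of the first $k+1$. Every source can be taken to be Laplacian or a sum of two independent Laplacian variables.*

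**Proof.** First let $n=k+1$ and $m=n+e_k$. Let $\psi(t):=-\log(1+t^2)$ be the logarithm of the standard Laplacian characteristic function. For a sign vector $\epsilon$, let $\pi(\epsilon)$ be the product of its entries. If $\epsilon$ has even length, then $\pi(-\epsilon)=\pi(\epsilon)$.

For odd $k$, take one vector from each pair $\pm\epsilon$ in $\{\pm1\}^{k+1}$, and give it a standard Laplacian source. Put it into $A$ if $\pi(\epsilon)=1$ and into $B$ otherwise. Both matrices have $2^{k-1}$ columns and orthogonal rows. The logarithms of the two characteristic functions differ by

$$\tfrac12\sum_{\epsilon\in\{\pm1\}^{k+1}}\pi(\epsilon)\,\psi(\epsilon^\top\xi).$$

For even $k$, let $\epsilon$ run through $\{\pm1\}^k$. Give $A$ all columns $(\epsilon,1)$ with $\pi(\epsilon)=1$, each with a standard Laplacian source. Add one column $(\epsilon,0)$ from each pair $\pm\epsilon$ with $\pi(\epsilon)=-1$, each with a sum of two such variables as its source. Define $B$ by exchanging the two parities. Both matrices have $3\cdot2^{k-2}$ columns. Their column spaces contain every $(\epsilon,0)$ and some $(\epsilon,1)$, so both have rank $k+1$. With $\xi=(\xi',\xi_{k+1})$, the difference is now

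$$\sum_{\epsilon\in\{\pm1\}^k}\pi(\epsilon)\big[\psi(\epsilon^\top\xi'+\xi_{k+1})-\psi(\epsilon^\top\xi')\big].$$

In both cases the difference vanishes as soon as one coordinate of $\xi$ does, and no column of $A$ is parallel to a column of $B$.

For general $n$ and $m$, add $n-k-1$ sensors to both models, each recording a new Laplacian source of its own. Then add $m-n-e_k$ common columns in new directions, again with Laplacian sources. ∎

Theorems 1 and 2 together give our main result.

**Theorem 3 (Exact Threshold).** *Let $2\le k<n\le m$. The following are equivalent:*

*i. Any two $k$-indistinguishable $(n,m)$-models have equivalent mixing matrices.*

*ii. $m-n<e_k$.*

**Proof.** Theorem 2 shows that i implies ii. Conversely, assume ii, which forces $k\ge4$. Suppose that i fails. Lemma 1 gives a $k$-null system $P$ of columns of $A$ and $B$, spanning a space of some dimension $d$.

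A matrix of rank $n$ with $m$ columns has at least $n-d$ columns outside this space, and hence at most $d+m-n$ inside it. So $|P|\le2d+2(m-n)<2d+2e_k$, contrary to theorem 1. ∎

**Corollary 1.** *Let $n\ge3$, and let $k^*$ be the smaller of $n$ and $\min\{k\mid e_k>m-n\}$. The marginals on a family of sensor sets determine the mixing matrix of every $(n,m)$-model if and only if every set of $k^*$ sensors lies in some member of the family.*

**Proof.** Sufficiency is theorem 3 if $k^*<n$. If $k^*=n$, it is the classical theorem, which also follows from lemma 1. For necessity, apply theorem 2 with $k=k^*-1$, numbering an uncovered set of sensors first. ∎

Table 1: Number of Sensors That Must Be Observed Jointly.

| Excess $m-n$ | 0–6 | 7–9 | 10–40 | 41–55 | 56–182 | 183–245 |
|---|---|---|---|---|---|---|
| Sensors $k^*$ | 4 | 5 | 6 | 7 | 8 | 9 |

Note: If $n$ is smaller than the entry, all $n$ sensors are needed.

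## 6 Three Sensors at a Time

From now on, $m=n$. For $k=3$, the example of theorem 2 consists of two $4\times4$ Hadamard matrices. Every failure of triples contains a similar pattern. Write $|a|$ for the vector of absolute values of a column $a$.

**Theorem 4.** *Let $(A,S)$ and $(B,S')$ be $3$-indistinguishable $(n,n)$-models with inequivalent matrices. Then $A$ has four columns $a$ whose vectors $|a|$ are all proportional.*

The proof is a joint diagonalization, in the spirit of Yeredor (2000).

**Proof.** Take the $3$-null system $P$ of lemma 1. Split it into the set $P_1$ of columns of $A$ and the remainder $P_2$. Each part is linearly independent. Let $F_1$ and $F_2$ be the matrices obtained by applying $\theta$ entrywise to the vectors of $P_1$ and $P_2$, and put $\omega:=\chi/\theta^2$.

Choose $\theta\in\Theta$ so that $F_1$ and $F_2$ have full column rank, and so that $\omega(t)\ne1$ for every ratio $t=a_ib_j/(a_jb_i)\ne\pm1$ formed from nonzero entries of $a,b\in P$. Each requirement holds outside the zeros of a nonzero Laurent polynomial.

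The function $\omega(x_i)\theta(x_j)\theta(x_l)$ is $3$-local of degree $\chi$. Therefore, for every $i$,

$$F_1D_iF_1^\top=F_2D_i'F_2^\top,$$

where $D_i:=\operatorname{diag}(\gamma_a\omega(a_i))_{a\in P_1}$ and $D_i':=\operatorname{diag}(-\gamma_b\omega(b_i))_{b\in P_2}$. No vector of $P$ is zero, so some linear combination over $i$ makes both diagonal factors invertible. Hence $F_1$ and $F_2$ have the same column space, and $F_2=F_1Q$ with $Q$ invertible. It follows that $D_iQ^{-\top}=QD_i'$ for all $i$.

If $Q_{ab}\ne0$, this says that $(\omega(a_i))_i$ and $(\omega(b_i))_i$ are proportional. By the choice of $\theta$, so are $|a|$ and $|b|$. Thus $Q$ is block diagonal with respect to the classes of vectors with proportional absolute values, and its blocks are square and invertible.

Consider a block of size $c\ge1$. The vectors of its class have a common support, and their sign vectors form two bases of one $c$-dimensional space. These $2c$ sign vectors are pairwise nonparallel. Some $c$ coordinates in the support determine every vector of the space, so $2c\le2^{c-1}$. This forces $c\ge4$. ∎

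In particular, triples determine every nonnegative and every triangular invertible matrix, for arbitrary nongaussian sources.

## 7 Two Sensors at a Time

We return to the planar projections of geometric ICA. Call two variables with all moments *similar* if there are $w,c>0$ such that their cumulants satisfy $\kappa(R)=wc^R\kappa'(R)$ for all large even orders $R$. This is an equivalence relation. Say that $A$ has a *dominant diagonal* if some equivalent matrix satisfies $|a_{ip}|<|a_{ii}|$ for all $p\ne i$.

**Theorem 5.** *Let $(A,S)$ and $(B,S')$ be $2$-indistinguishable $(n,n)$-models, where $S$ has moments of all orders. Then $B$ is equivalent to $A$ in each of the following cases:*

*i. No two components of $S$ are similar.*

*ii. $A$ has a dominant diagonal.*

**Proof.** Every $S'_q$ is, up to a nonzero factor, an independent summand of some sensor signal, so it too has all moments. Let $\kappa_p(R)$ and $\kappa'_q(R)$ be the cumulants of $S_p$ and $S'_q$. Throughout, $R$ is even and at least $2n$.

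Equality of the marginals gives

$$\sum_p\kappa_p(R)(a_{ip}x+a_{jp}y)^R=\sum_q\kappa'_q(R)(b_{iq}x+b_{jq}y)^R.$$

The $R$th powers of at most $2n$ pairwise nonproportional binary linear forms are linearly independent. We can thus compare the two sides direction by direction, and obtain

$$\sum_p\kappa_p(R)f(a_{ip},a_{jp})=\sum_q\kappa'_q(R)f(b_{iq},b_{jq})\tag{7.1}$$

for every $f\colon\mathbb R^2\to\mathbb R$ with $f(cx,cy)=c^Rf(x,y)$ for all real $c$.

For real $s$, put $x^{(s)}:=\operatorname{sgn}(x)|x|^s$ and $0^{(s)}:=0$, and apply this entrywise to matrices. Let $\mathbb F$ be the field of quotients of finite sums $\sum_jz_jc_j^s$ with $z_j\in\mathbb Z$ and $c_j>0$. As $s\to\infty$, each nonzero element of $\mathbb F$ is asymptotic to some $uc^s$ with rational $u\ne0$.

The matrices $A^{(s)}$ and $B^{(s)}$ are invertible at $s=1$, hence over $\mathbb F$. Put $Q(s):=(A^{(s)})^{-1}B^{(s)}$ and $\tilde Q:=Q^{-\top}$. With $f=x^{(s)}y^{(R-s)}$, equation 7.1 reads

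$$A^{(s)}\operatorname{diag}(\kappa_p(R))\,(A^{(R-s)})^\top=B^{(s)}\operatorname{diag}(\kappa'_q(R))\,(B^{(R-s)})^\top,$$

or equivalently

$$\kappa_p(R)\,\tilde Q_{pq}(R-s)=\kappa'_q(R)\,Q_{pq}(s).\tag{7.2}$$

Suppose that $Q_{pq}\ne0$. By F1, there are two orders $R$ and $R+h$ at which $\kappa'_q$ is nonzero. Comparing equation 7.2 at these orders shows that $Q_{pq}(s+h)/Q_{pq}(s)$ is constant. If $Q_{pq}(s)\sim uc^s$, then $c^{-s}Q_{pq}(s)$ is periodic and tends to $u$. So $Q_{pq}(s)=uc^s$. By equation 7.2 again, $\tilde Q_{pq}(s)=\tilde uc^{-s}$ with rational $\tilde u\neq0$, and

$$\kappa_p(R)=(u/\tilde u)\,c^R\kappa'_q(R)\quad\text{for all }R.\tag{7.3}$$

The rational number $u/\tilde u$ is positive. Otherwise a suitable sum of independent copies of $S_p$ and $cS'_q$ would have no nonzero cumulant of large even order, contrary to F1. Thus $Q_{pq}\ne0$ implies that $S_p$ and $S'_q$ are similar.

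In case i, each column of $Q$ therefore has only one nonzero entry, and $B=AQ(1)$ is equivalent to $A$.

In case ii, order the columns as in the definition of a dominant diagonal. The following property then holds after any rescaling of the columns:

(D) Every nonempty set $C$ of column indices contains a $p$ with $a_{pp}\neq0$ and $|a_{pp'}|<|a_{pp}|$ for all other $p'\in C$.

Indeed, starting from the dominant scaling, take the $p\in C$ whose scale factor has the largest modulus.

We now choose a convenient scaling. Real sequences indexed by $R$, modulo those that are eventually zero, form a vector space over $\mathbb F$, with scalars evaluated at $s=R$. The $\kappa_p$ and $\kappa'_q$ are nonzero vectors. Since $\mathbb F$ is infinite, there is an $\mathbb F$-linear functional $L$ on their span that vanishes on none of them. Multiplying a source by $t>0$ multiplies its image under $L$ by $t^s$. We can thus rescale sources and columns so that

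$$L(\kappa_p)\to w_p\ne0,\qquad L(\kappa'_q)\to w'_q\ne0\qquad(s\to\infty).$$

Form $Q$ in this scaling. If $Q_{pq}\ne0$, then equation 7.3 gives $c=1$ and $w_p/w'_q>0$. In particular, $Q$ is constant.

Call $(p,q)$ *isolated* if $Q_{pq}$ is the only nonzero entry in its row and in its column. Then $B^{(s)}=A^{(s)}Q$ shows that $Q_{pq}=\tilde Q_{pq}=\pm1$ and that the two columns agree up to sign. By equation 7.3, their terms cancel in equation 7.1. Delete all isolated pairs, and suppose that nonempty sets $C$ and $C'$ of column indices of $A$ and $B$ remain.

Choose $p\in C$ by D, and put $t:=|a_{pp}|$. For $q\in C'$, we have $b_{pq}^{(s)}=\sum_{p'\in C}a_{pp'}^{(s)}Q_{p'q}$. Letting $s\to\infty$ shows that $|b_{pq}|=t$ if $Q_{pq}\ne0$, and $|b_{pq}|<t$ otherwise.

Fix a sensor $j$. Let $f(x,y):=(x/t)^R$ if $x\ne0$ and $y/x\ne a_{jp}/a_{pp}$, and $f(x,y):=0$ otherwise. Use equation 7.1 for the sensors $p$ and $j$, with the sums restricted to $C$ and $C'$. Applying $L$ and letting $s\to\infty$ gives

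$$0=\sum_{q:\ Q_{pq}\ne0,\ \ b_{jq}/b_{pq}\ne a_{jp}/a_{pp}}w'_q.$$

All terms have the sign of $w_p$, so the sum is empty. As $j$ was arbitrary, column $q$ of $B$ is parallel to column $p$ of $A$ whenever $Q_{pq}\ne0$. There is thus exactly one such $q$, and $B=AQ$ shows that $(p,q)$ is isolated. This contradicts $p\in C$. Hence every index belongs to an isolated pair, and $B$ is equivalent to $A$. ∎

A special case of i can be solved in closed form, by an eigenvalue method analogous to that of Cardoso (1989). For $r,s\in\{1,3\}$, let $C_{rs}$ be the matrix whose $(i,j)$ entry is the joint cumulant of $r$ copies of $X_i$ and $s$ copies of $X_j$. Each entry needs only one pair of sensors.

**Algorithm 1.** *Return the eigenvectors of $C_{13}C_{33}^{-1}C_{31}C_{11}^{-1}$.*

We have $C_{rs}=A^{(r)}\operatorname{diag}(\kappa_p(r+s))(A^{(s)})^\top$. If $A^{(3)}$ is invertible and all $\kappa_p(6)$ are finite and nonzero, the matrix in the algorithm therefore equals

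$$A\,\operatorname{diag}\!\left(\frac{\kappa_p(4)^2}{\kappa_p(2)\,\kappa_p(6)}\right)A^{-1}.$$

When these ratios are distinct, the algorithm returns the columns of $A$, however far $A$ is from the unit matrix.

## 8 Examples

Two examples show the limits of theorem 5. The first is the case $k=2$ of theorem 2:

$$A=\begin{pmatrix}1&1&-1\\-1&1&-1\\0&1&1\end{pmatrix},\qquad B=\begin{pmatrix}1&1&-1\\1&-1&1\\0&1&1\end{pmatrix}.$$

In both models the second and third sources are standard Laplacian, and the first is a sum of two such variables. All three planar marginals agree. The sources are similar, and $|a_{ip}|\le|a_{ii}|$ throughout. So the strict inequality in case ii cannot be weakened.

The second example shows that the moment assumption in case ii cannot be dropped. Let $\ell$ be a prime and $n:=\ell^2+\ell+1$. Let $N$ be the incidence matrix of the projective plane of order $\ell$, with points as rows and lines as columns. With $\varepsilon:=\ell^{-3}$ and $\mathbf 1$ the vector of ones, put

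$$A:=(1-\varepsilon)I_n+\varepsilon\mathbf 1\mathbf 1^\top,\qquad B:=\frac1\ell\big((1-\varepsilon)N+\varepsilon\mathbf 1\mathbf 1^\top\big).$$

In the operator norm, $\|A-I_n\|=(\ell+1)/\ell^2$, which is less than $1$ and tends to $0$. The matrix $N$ is invertible because $NN^\top=\ell I_n+\mathbf 1\mathbf 1^\top$. Hence so is

$$\ell B=N\Big((1-\varepsilon)I_n+\frac{\varepsilon}{\ell+1}\mathbf 1\mathbf 1^\top\Big).$$

The matrices are inequivalent, since a column of $A$ attains its maximum once and a column of $B$ attains it $\ell+1$ times.

With standard Cauchy sources, the characteristic functions are $\exp(-\|A^\top\xi\|_1)$ and $\exp(-\|B^\top\xi\|_1)$. Let $\xi$ have entries $x$ and $y$ at two points and vanish elsewhere. One line contains both points, $\ell$ lines contain only the first, $\ell$ only the second, and $\ell^2-\ell$ neither. Therefore

$$\|B^\top\xi\|_1=|x+\varepsilon y|+|\varepsilon x+y|+\frac{1+(\ell^2-\ell)\varepsilon}{\ell}\,|x+y|.$$

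The last coefficient equals $(n-2)\varepsilon$, so the right side is $\|A^\top\xi\|_1$. The two models are $2$-indistinguishable. By theorem 4, triples do tell them apart.

## 9 Conclusion

We have determined how many sensors must be observed jointly to identify a linear mixture of arbitrary nongaussian sources. Apart from the trivial bound $n$, the number depends only on the excess of sources over sensors. It is four up to an excess of six and grows like $\log_2(m-n)$. No method that sees only the distributions in the coordinate planes can recover every square matrix in three or more dimensions. For sources with all moments, however, these distributions determine every matrix with a dominant diagonal, and every invertible matrix if no two sources are similar.

Our results concern exact distributions and the worst case over matrices and sources. They give no sample sizes, and algorithm 1 is the only reconstruction method offered here. A stable algorithm for the whole range of theorem 3 remains to be found.
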